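# Stopping the Slide: How Rotation Prevents Forgetting in Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

FedRot-LoRA rotates each client's LoRA factors before averaging them. It is motivated by a scalar example in which naive averaging slides along the set of optimal factorizations. We ask where this slide ends, and whether a rotation, which preserves the singular values of both factors, can stop it. For quadratic clients, we show that the slide ends at $AA^\top\approx I/\eta$, with a bias that generally does not vanish with the learning rate $\eta$, although the aggregation error is always $O(\eta^2)$. Aligning $A$ alone, or both factors jointly, does not prevent this. For general smooth losses, we show that the alternating rule of FedRot-LoRA can stop the slide and keep the model within $O(\eta)$ of an optimum forever. In the regime we analyze, this mechanism has a sharp threshold: the client gradient covariance must have effective rank greater than two. On explicit instances, naive averaging approaches the optimum and then loses all but an $r/d$ fraction of its progress, whereas FedRot-LoRA has excess loss $O(\eta^2)$.

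## 1 Introduction

Low-Rank Adaptation (LoRA) trains an update $W=BA$ with $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times d}$ (Hu et al., 2022). Its simplest federated version, FedIT, averages the two factors separately (Zhang et al., 2024). FedRot-LoRA first rotates each client's factors toward the previous global ones, matching $A$ in odd rounds and $B$ in even rounds (Zhang et al., 2026). Its analysis compares upper bounds on the aggregation error of one round.

**The Slide.** In Figure 2 and Appendix B of that paper, FedIT approaches the optimal hyperbola $BA=1$ and keeps moving along it. The authors stop this motion by rescaling. At higher rank they use rotations instead. But the slide changes the relative size of the factors, which no rotation of a client's factors can do. Two questions follow. *Is the slide harmful, given that it begins as a motion among optima? Can rotations stop it?*

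**Our Approach.** We track the imbalance $AA^\top-B^\top B$ over arbitrarily many rounds. Local steps followed by averaging amplify it. When $A$ is large, aligning the small factor $B$ gives the clients substantially different rotations. Their copies of $A$ then partly cancel in the average, and this cancellation can balance the growth.

Our contributions are as follows:

- We determine the end state of the slide for quadratic clients, at any rank and with any number $K\ge2$ of local steps (Theorem 4.2).
- We prove an all-time guarantee for FedRot-LoRA on general smooth losses, and show that its effective-rank condition is sharp (Theorem 4.5).
- We separate the two algorithms by a constant in loss, from the initialization $B=0$ and for arbitrarily small learning rates (Corollary 5.1).

## 2 Related Work

### 2.1 Federated LoRA

**(1) Aggregation Rules.** Recent proposals use aligned Gram factors (Meng et al., 2026) or gauge-invariant server states (Chen et al., 2026). Peng et al. (2026) compute the discrepancy between federated and pooled products after two steps. **(2) Aligned Averages.** Ma and Obuchi (2026) study a regularized model with private features. They show that the Gram matrix of averaged Procrustes-aligned heads converges to a Bures–Wasserstein barycenter, and identify the resulting shrinkage as a bias. In our setting, shrinkage stabilizes training.

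### 2.2 Dynamics of Local Updates

**(1) Linear Networks.** Conservation of imbalance under gradient flow is classical (Du et al., 2018). Saunshi et al. (2020) use it to show that Reptile enlarges one direction of the first layer on two opposite tasks. Collins et al. (2022) prove that FedAvg recovers an exactly shared representation, assuming that $\eta AA^\top\approx I$ initially. These are the closest precedents for Theorem 4.2. We show that this scaling arises from an initialization independent of $\eta$, with no shared representation.

**(2) Small-Step Expansions.** The second-order drift caused by local steps is known (Nichol et al., 2018) and has been linked to sharp minima (Lim et al., 2025). Projecting a drift onto a manifold of minimizers is also an established technique (Li et al., 2022; Gu et al., 2023). We use both ideas. The analysis of the alignment drift, its threshold and the separation are, to our knowledge, new.

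## 3 Methods

Let $\mathbb E$ denote the average over the $N$ clients, and let $f=\mathbb Ef_i$. Write $Z=\binom{A^\top}{B}$, $F_i(Z)=f_i(BA)$ and $F=\mathbb EF_i$. Fix $K\ge2$ and put $\kappa=1-1/K$. Unmarked matrix norms are spectral.

In each round, every client takes $K$ full-gradient steps, and the server averages the rotated results:

$$Z_{i,0}=Z,\qquad Z_{i,k+1}=Z_{i,k}-\eta\nabla F_i(Z_{i,k}),\qquad Z_i=Z_{i,K},\qquad Z^+=\mathbb E\,Z_iR_i .$$

The aggregation error is $E=B^+A^+-\mathbb EB_iA_i$.

**Alignment Rules.** Let $\operatorname{pol}(\cdot)$ denote the nearest rotation in Frobenius norm. The soft rotation of strength $\lambda\in[0,1]$ is

$$R_i=\operatorname{pol}\big((1-\lambda)I+\lambda\operatorname{pol}(P_i)\big).$$

The correlation matrix $P_i$ is $A_iA^\top$ for *$A$-alignment*, $B_i^\top B$ for *$B$-alignment*, and their sum for *joint alignment*. At $\lambda=1$, joint alignment minimizes $\|Z_iR_i-Z\|_F^2$, whose average is the error bound of Zhang et al. (2026). FedIT uses $R_i=I$. FedRot-LoRA alternates $A$- and $B$-alignment.

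**Motivating Example.** Define the quadratic map $D(Z)=AA^\top-B^\top B$. Its cross terms cancel in a gradient step. Together with the variance decomposition, this gives the exact identities

$$D(Z_i)=D(Z)+\sum_{k<K}D(Z_{i,k+1}-Z_{i,k}),\qquad D(Z^+)=\mathbb E\,R_i^\top D(Z_i)R_i-\mathbb E\,D(Z_iR_i-Z^+).\tag{1}$$

Take the scalar losses $\frac12(BA-m_i)^2$ with targets $m_i=0.5,1,1.5$. At any point with $BA=1$, equation (1) gives for FedIT

$$D(Z^+)=\big(1+K(K-1)\eta^2/6\big)D(Z)+O(\eta^3).$$

Thus the slide is an exponential instability of the imbalance.

## 4 Theoretical Analysis

### 4.1 Where the Slide Ends

**Assumption 4.1 (Quadratic Clients).** The losses are $f_i(W)=\frac12\|W-M_i\|_F^2$. With $M=\mathbb EM_i$ and $\Xi_i=M_i-M$, the covariance $C=\mathbb E\,\Xi_i^\top\Xi_i$ is positive definite, and $H=M^\top M+\kappa C$ has distinct eigenvalues.

These conditions hold for generic targets whenever $N\ge2$.

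**Theorem 4.2 (End of the Slide).** *Under Assumption 4.1, there is a constant $\alpha_0$, depending only on $r$, $K$, an upper bound on $\max_i\|M_i\|$ and a lower bound on $\sigma_{\min}(C)$, with the following property. Fix $B^0=0$ and $A^0A^{0\top}\succeq\alpha_0I$. Let each round use no alignment, $A$-alignment or joint alignment, with any $\lambda$.*

*For every sufficiently small $\eta$, there is an orthogonal projector $\Pi_\infty$ onto the span of $r$ eigenvectors of $H$ such that, for all large $t$,*

$$\|\eta A^tA^{t\top}-I\|=O(\eta^2),\qquad \|W^t-M\Pi_\infty\|=O(\eta).$$

*The first estimate holds after $O(\eta^{-2}\log(1/\eta))$ rounds. For FedIT, $\|E^t\|=O(\eta^2)$ in every round.*

*Interpretation.* The best rank-$r$ model uses eigenvectors of $M^\top M$. The slide replaces that matrix by $M^\top M+\kappa C$, which does not involve $\eta$. A smaller learning rate therefore only postpones the bias. The usual diagnostics do not detect it: the aggregation error is small, and the proof also gives $\|\nabla F\|_F^2=O(\eta)$ at the end state.

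### 4.2 Alternating Alignment Stops the Slide

**Assumption 4.3 (Nondegenerate Optimum).** The $f_i$ are smooth near a rank-$r$ matrix $W_*$. On the manifold of rank-$r$ matrices, $f$ has a local minimum at $W_*$ with positive definite Hessian.

Let $W_*=U\Sigma V^\top$ be a thin SVD, let $G_i=\nabla f_i(W_*)$, and define

$$C_A=\mathbb E\,V^\top G_i^\top G_iV,\qquad C_B=\mathbb E\,U^\top G_iG_i^\top U,\qquad X_i=U^\top G_iV,\qquad \nu=\max_{\|Y\|_F=1}\mathbb E\langle X_i,Y\rangle^2 .$$

**Assumption 4.4 (Client Diversity).** For some $\chi\ge1$, the matrices $\Sigma$ and $C_A$ have condition number at most $\chi$, and $\|C_B\|\le\chi\|C_A\|$. Moreover, $\nu>0$ and $\mathbb E\langle X_i,Y\rangle^2\ge\nu\|Y\|_F^2/\chi$ for all $Y$.

Such a $\chi$ exists exactly when the $X_i$ span $\mathbb R^{r\times r}$. Since $\mathbb EX_i=0$, this requires $N>r^2$. Set

$$r_{\rm eff}=\frac{\operatorname{tr}C_A}{\|C_A\|},\qquad \theta=\lambda\sqrt{\frac{\nu}{\|C_A\|}},\qquad \mathcal K=\Big\{Z:\ BA=W_*,\ \Big\|\log\frac{\theta AA^\top}{\|\Sigma\|}\Big\|_F\le\frac14\log\frac1\theta\Big\}.$$

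The set $\mathcal K$ is compact and independent of $\eta$.

**Theorem 4.5 (Threshold for Stopping the Slide).** *Let Assumptions 4.3 and 4.4 hold. There is $\theta_0(r,\chi)>0$ such that, if $0<\theta\le\theta_0$, FedRot-LoRA behaves as follows.*

*(a) Suppose $r_{\rm eff}\ge2+1/\chi$. Every point of $\mathcal K$ at which the defining inequality is strict has a neighborhood $\mathcal U$ such that, for all small $\eta$ and all $Z^0\in\mathcal U$,*

$$\|W^t-W_*\|=O(e^{-c\eta t}+\eta)\qquad\text{for every }t\ge0,$$

*with $c>0$ and the implied constant independent of $t$ and $\eta$. Eventually, all eigenvalues of $A^tA^{t\top}$ equal $\|\Sigma\|/\theta$ up to a factor depending only on $r$ and $\chi$.*

*(b) Suppose $r_{\rm eff}\le2-1/\chi$. Then $\mathcal K$ has a neighborhood that, for all small $\eta$, every trajectory leaves within $O(\eta^{-2})$ rounds.*

*Interpretation.* Heterogeneity expands $A$ at rates proportional to the eigenvalues of $C_A$. Rotations act in planes, so averaging them damps directions in pairs. The fastest direction can be held only if the other directions together grow faster than it does. This is the condition $r_{\rm eff}>2$.

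Small $\theta$ does not require weak alignment. If the $G_i$ have isotropic second moment, then $r_{\rm eff}=r$ and $\theta=\lambda/\sqrt d$. Part (a) then covers every $\lambda\in(0,1]$ in sufficiently wide layers when $r\ge3$.

## 5 An Explicit Separation

Let $\mathcal L^t=(f(W^t)-\min f)/(f(0)-\min f)$ be the fraction of the initial excess loss that remains.

**Corollary 5.1 (Learning and Forgetting).** *Let $r\ge3$, $d\ge2r$, $K\ge2$ and $\lambda\in(0,1]$. There are $2r^2$ quadratic clients, whose global minimizer has rank $r$, and a scale $\alpha>0$ with the following property. Take $B^0=0$ and almost any $A^0$ with $A^0A^{0\top}=\alpha I$. There is $t_0$, independent of $\eta$, such that if alignment begins after $t_0$ rounds, then for all small $\eta$:*

| Method | $\mathcal L^t$ for all large $t$ |
|---|---|
| FedIT | $1-r/d+O(\eta)$ |
| $A$-alignment only | $1-r/d+O(\eta)$ |
| Joint alignment | $1-r/d+O(\eta)$ |
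| FedRot-LoRA | $O(\eta^2)$ |

*For FedIT, nevertheless, $\inf_t\mathcal L^t\to0$ as $\eta\to0$.*

The delay $t_0$ avoids aligning to the singular reference $B^0=0$. Zhang et al. (2026) skip one round for the same reason.

## 6 Conclusion

The slide can erase almost everything that federated LoRA has learned, and alternating alignment can stop it. The protection comes from the disagreement that aligning $B$ creates in $A$. Minimizing the total misalignment gives no such protection.

Our results assume full gradients, full participation, fixed $K$, small $\eta$ and a dominant factor $A$. Theorem 4.5(b) does not determine what happens after escape. We ran no experiments and do not claim to explain the reported language-model gains. In particular, the proof of Theorem 4.5(a) also applies to $B$-only alignment, which performed poorly in those experiments.

## A Proofs

Every alignment rule is equivariant under $Z\mapsto ZR$ for a rotation $R$. This map preserves $W$, the row space of $A$, and the spectra of $AA^\top$ and $D$. We may therefore apply a common rotation after any round. We write $x\asymp y$ when $x=O(y)$ and $y=O(x)$.

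### A.1 Proof of Theorem 4.2

The factor $A$ can become badly conditioned during the slide, so we need a relative bound on the rotations.

**Lemma A.1.** *Let $S\succ0$, and let $\|P-I\|_F\le c_0$ for a small absolute constant $c_0$. The soft rotation with correlation matrix $S^{1/2}PS^{1/2}$ equals $e^\Omega$, where $\Omega$ is skew and*

$$\|\Omega\|_F\le\|S^{\pm1/2}\Omega S^{\mp1/2}\|_F=O(\|P-P^\top\|_F),$$

*uniformly in $S$ and $\lambda$.*

*Proof.* Let $\mathcal V=\{S^{-1/2}\Omega S^{1/2}:\Omega\text{ skew}\}$ and $\ell(Y)=Y-Y^\top$. In an eigenbasis of $S$, with eigenvalues $s_j$, an element $Y\in\mathcal V$ satisfies

$$Y_{jl}=\Omega_{jl}\sqrt{s_l/s_j},\qquad \ell(Y)_{jl}=\Omega_{jl}\big(\sqrt{s_l/s_j}+\sqrt{s_j/s_l}\big).$$

Hence $\|\Omega\|_F\le\|Y\|_F$, and $\ell$ maps $\mathcal V$ onto the skew matrices with an inverse of norm at most one.

On the ball of radius $4c_0$ in $\mathcal V$, the map $Y\mapsto(\ell|_{\mathcal V})^{-1}\ell(Y+e^{-Y}P)$ has Lipschitz constant $O(c_0)\le1/2$. Its value at zero has norm at most $\|\ell(P)\|_F\le2c_0$. It therefore has a fixed point with $\|Y\|_F\le2\|\ell(P)\|_F$. There, $e^{-Y}P$ is symmetric and close to $I$. Thus $e^{-\Omega}S^{1/2}PS^{1/2}\succ0$, which identifies $e^\Omega$ as the polar factor.

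Softening replaces $\Omega$ by $g_\lambda(\Omega)$, where

$$g_\lambda(z)=\tfrac12\log\frac{1-\lambda+\lambda e^z}{1-\lambda+\lambda e^{-z}}=\lambda z+O(z^3).$$

This function is odd and analytic near zero, uniformly in $\lambda$. Power series commute with similarity, so the bound persists. Transposition gives the other sign. ∎

Write $S=AA^\top$, $a=\sigma_{\min}(S)$, $\epsilon=\eta/a$ and $Q=I-\eta S$. Let $\Pi$ project onto the row space of $A$, and put $\rho=W-M\Pi$. We work inductively in the region

$$a\ge\alpha_0/2,\qquad \eta\|S\|\le3/2,\qquad\|\rho\|\le\|M\|+1.\tag{2}$$

Here $\epsilon$ and $\eta^2$ are $O(a^{-2})$. Constants in Steps 1–4 depend only on the quantities on which $\alpha_0$ is allowed to depend, and not on $\alpha_0$ itself.

**Step 1: Local training.** Freeze $S$ at the start of the round and suppress the client index. Put $\hat A_k=S^{-1/2}A_k$, $\hat B_k=B_kS^{1/2}$ and $G_k=B_kA_k-M_i$. Then $\hat A=\hat A_0$ has orthonormal rows, $\hat B_0=W\hat A^\top$, and

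$$\hat A_{k+1}=\hat A_k-\eta S^{-1}\hat B_k^\top G_k,\qquad \hat B_{k+1}=\hat B_k-G_k\hat A_k^\top(\eta S).\tag{3}$$

By induction on $k\le K$, the hatted factors are $O(1)$, and

$$\hat A_k=\hat A+O(\epsilon),\qquad G_k=(W-M_i)(I-\eta A^\top A)^k+O(\epsilon).\tag{4}$$

Since $A^\top A\hat A^\top=\hat A^\top S$, it follows that

$$(B_{k+1}-B_k)S^{-1/2}=-\eta\big[(\rho-\Xi_i)\hat A^\top Q^k+O(a^{-2})\big].\tag{5}$$

For FedIT, $E=-\mathbb E(\hat B_K-\mathbb E\hat B_K)(\hat A_K-\mathbb E\hat A_K)$. By (3), the two differences have the forms $O(1)\,\eta S$ and $\eta S^{-1}O(1)$. Hence $E=O(\eta^2)$.

**Step 2: Alignment.** We have $S^{-1/2}A_iA^\top S^{-1/2}=I+O(\epsilon)$. Since $BS^{-1/2}=O(1/a)$, equation (5) shows that $S^{-1/2}B_i^\top BS^{-1/2}$ is a symmetric $O(a^{-2})$ matrix plus $O(\epsilon)$.

For large $\alpha_0$, Lemma A.1 therefore gives $R_i=e^{\Omega_i}$ with $S^{1/2}\Omega_iS^{-1/2}=O(\epsilon)$ under each permitted rule. Multiply every $R_i$ on the right by $e^{-\mathbb E\Omega_i}$. Then $L_i=S^{1/2}R_iS^{-1/2}$ satisfies

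$$L_i=I+O(\epsilon),\qquad\mathbb EL_i=I+O(\epsilon^2).\tag{6}$$

The aligned hatted factors are $L_i^\top\hat A_K$ and $\hat B_KL_i^{-\top}$. Alignment thus changes each by $O(\epsilon)$, and changes $B_iS^{-1/2}=\hat B_KS^{-1}$ by $O(\eta a^{-2})$.

**Step 3: The residual.** By (4) and (6), $\Pi^+=\Pi+O(\epsilon)$, $a^+=a(1+O(\epsilon))$, and $\rho^+=\rho(I-\eta A^\top A)^K+O(\epsilon)$. Since $\rho=\rho\Pi$,

$$\|\rho^+\|\le(1-\eta a/3)\|\rho\|+c_1\eta/a .$$

For large $\alpha_0$ we have $(a/a^+)^2\ge1-\eta a/6$. Induction gives

$$\|\rho^t\|\le\|M\|e^{-\eta t/3}+6c_1a_t^{-2}.\tag{7}$$

**Step 4: The imbalance.** Let $\hat C=\hat AC\hat A^\top$, and multiply (1) on both sides by $S^{-1/2}$. The $A$-increments contribute $O(\epsilon^2)$. By (6), conjugation by the rotations contributes $O(\epsilon^2+\epsilon\eta^2)$.

By (5), the local $B$-increments contribute $-\eta^2\sum_kQ^k\hat CQ^k$ and the variance term contributes $\eta^2\sum_{k,l}Q^k\hat CQ^l$, up to $\eta^2O(\|\rho\|^2+a^{-2})$. The indices range over $0,\dots,K-1$. Therefore

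$$S^{-1/2}(D^+-D)S^{-1/2}=\eta^2\Big[\sum_{k\ne l}Q^k\hat CQ^l+O(e^{-\eta t/3}+a^{-2})\Big].\tag{8}$$

To pass to eigenvalues, put $D_s=D+s(D^+-D)$ for $s\in[0,1]$. Then $\hat D_s=S^{-1/2}D_sS^{-1/2}=I+O(a^{-2})$. Each ordered eigenvalue $\mu$ of $D_s$ is Lipschitz in $s$. Almost everywhere, its derivative is $u^\top(D^+-D)u$ for a corresponding unit eigenvector $u$.

The vector $v=S^{1/2}u/\sqrt\mu$ satisfies $v^\top\hat D_sv=1$ and $S\hat D_sv=\mu v$. Hence

$$\|v\|=1+O(a^{-2}),\qquad Qv=(1-\eta\mu)v+O(a^{-2}).$$

The derivative of $\log\mu$ is the quadratic form (8) evaluated at $v$. Also,

$$\sum_{k\ne l}q^{k+l}=q\cdot\frac{2(1-q^K)(1-q^{K-1})}{(1-q)^2(1+q)},$$

and the fraction extends to a positive continuous function on $[-1/2,1]$. Integrating in $s$, each eigenvalue $\mu_j$ of $D$ obeys

$$\log(\mu_j^+/\mu_j)=\eta^2\big[b_j(1-\eta\mu_j)+O(e^{-\eta t/3}+a^{-2})\big],\qquad 0<b_-\le b_j\le b_+,\tag{9}$$

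where $b_\pm$ are constants.

Choose $\alpha_0$ so that the $O(a^{-2})$ term is at most $b_-/10$. The exponential term contributes only $O(\eta)$ over all rounds. Apart from it, $\log\mu_j$ rises by at least $b_-\eta^2/10$ when $\eta\mu_j\le4/5$, and falls by as much when $\eta\mu_j\ge6/5$. Thus $0.9\alpha_0\le\mu_j\le1.3/\eta$ for small $\eta$. Together with (7) and $D\preceq S\preceq D+O(1)I$, this closes the induction (2).

After $O(\eta^{-2}\log(1/\eta))$ rounds, every $\eta\mu_j$ stays above $3/4$, so $a^{-2}=O(\eta^2)$. After a further period of the same order, (7) and (9) give, permanently,

$$\eta S=I+O(\eta^2),\qquad\rho=O(\eta^2).\tag{10}$$

In particular, $\nabla_BF=\rho A^\top$ and $\nabla_AF=B^\top(W-M)$ are $O(\sqrt\eta)$.

**Step 5: The row space.** Constants may now depend on the instance. By (4) and (10), up to $O(\eta^2)$,

$$\hat B_0=M\hat A^\top,\qquad \hat B_k=M_i\hat A^\top\ \ (k\ge1),\qquad G_k(I-\Pi)=-M_i(I-\Pi).$$

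Since $\mathbb E[M^\top M_i+(K-1)M_i^\top M_i]=KH$, equations (3) and (6) give

$$S^{-1/2}A^+(I-\Pi)=K\eta^2\hat AH(I-\Pi)+O(\eta^4).$$

As $S^{-1/2}A^+=\hat A+O(\eta^2)$, we obtain a perturbed step of the subspace flow of Oja (1989):

$$\Pi^+=\Pi+K\eta^2(\Phi+\Phi^\top)+O(\eta^4),\qquad\Phi=\Pi H(I-\Pi).$$

Consequently $g=\operatorname{tr}(H\Pi)$ changes by $2K\eta^2\|\Phi\|_F^2+O(\eta^4)$.

Let $\delta$ be the distance from $\Pi$ to the finite set $\mathcal P$ of rank-$r$ orthogonal projectors commuting with $H$. In the eigenbasis of $H$, the norm $\|H\Pi-\Pi H\|_F=\sqrt2\|\Phi\|_F$ is comparable to that of the off-diagonal part of $\Pi$. Moreover, $\Pi_{jj}(1-\Pi_{jj})=\sum_{l\ne j}\Pi_{jl}^2$. Hence $\|\Phi\|_F\asymp\delta$.

Fix a large constant $c_2$. While $\delta>c_2\eta$, the function $g$ rises by at least a constant times $\eta^2\delta^2$, and $\delta^2$ changes by $O(\eta^2\delta^2)$. Since $g$ is bounded, the trajectory visits $\{\delta\le c_2\eta\}$ infinitely often. At each visit, $g$ is within $O(\eta^2)$ of its value at the nearest point of $\mathcal P$.

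An excursion between visits that reaches distance $\bar\delta$ raises $g$ by at least $c_3\bar\delta^2-O(\eta^2)$, for some $c_3>0$. An excursion between different points of $\mathcal P$ therefore leads to a strictly larger value of $g|_{\mathcal P}$. This happens finitely often. All later excursions return to the same point $\Pi_\infty$ and so have $\bar\delta=O(\eta)$. With (10), this proves the theorem. ∎

### A.2 Proof of Theorem 4.5

Let $\Gamma=\{Z:BA=W_*\}$ and $h=K\eta$. On full-rank factors, multiplication is a submersion onto the rank-$r$ manifold. Thus $\Gamma$ is a manifold with tangent vectors $(\dot A,\dot B)=(YA,-BY)$.

Near $\mathcal K$, let $\pi$ be the nearest-point projection onto $\Gamma$, and put $\zeta=\|Z-\pi Z\|_F$. Assumption 4.3 gives

$$F-f(W_*)\asymp\zeta^2\asymp\|\nabla F\|_F^2.$$

**Step 1: Reduction to a vector field.** In this step, constants may depend on everything except $\eta$ and $t$. At $\eta=0$ the correlation matrices are positive definite, so $R_i=\exp(h\Omega_i+h^2\Omega_i'+O(h^3))$ with smooth skew coefficients.

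Let $T_i=B^\top\nabla f_i(W)A^\top-A\nabla f_i(W)^\top B$. Differentiating the condition that $\operatorname{pol}(P_i)^\top P_i$ is symmetric gives

$$\begin{aligned}AA^\top\Omega_i+\Omega_iAA^\top&=-\lambda T_i&&\text{in }A\text{-rounds},\\ B^\top B\,\Omega_i+\Omega_iB^\top B&=\lambda T_i&&\text{in }B\text{-rounds}.\end{aligned}\tag{11}$$

In particular, $\mathbb E\Omega_i=O(\zeta)$. Expand the round and remove the common rotation $\exp(h\mathbb E\Omega_i+h^2\mathbb E\Omega_i')$. This yields

$$Z^+=Z-h\nabla F(Z)+h^2w(\pi Z)+O(h^3+h^2\zeta),\qquad w=\mathbb E\Big[\frac\kappa4\nabla\|\nabla F_i\|_F^2+\frac12Z\Omega_i^2-\nabla F_i\,\Omega_i\Big].$$

Taylor's theorem and Young's inequality give $F(Z^+)-f(W_*)\le(1-ch)(F(Z)-f(W_*))+O(h^3)$. While the trajectory stays near $\mathcal K$, we therefore have

$$\zeta_t^2=O(\zeta_0^2e^{-cht}+h^2).\tag{12}$$

Up to $O(\zeta^2)$, the vector $\nabla F(Z)$ is normal to $\Gamma$ at $\pi Z$. Hence $d\pi_Z(\nabla F)=O(\zeta^2)$, and $\pi Z$ moves by $O(h^2+h\zeta^2)$ per round.

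Let a dot denote differentiation along the tangential part of the sum of the fields $w$ for an $A$-round and a $B$-round. Every smooth rotation-invariant function $\phi$ on $\Gamma$ then satisfies

$$\phi(\pi Z^{t+2})-\phi(\pi Z^t)=h^2\dot\phi(\pi Z^t)+O(h^3+h\zeta_0^2e^{-cht}).\tag{13}$$

The last error sums to $O(\zeta_0^2)$ over all rounds.

**Step 2: Size of the rotations.** In Steps 2 and 3, and in the estimates of $\dot\phi$ below, constants depend only on $r$ and $\chi$. On $\Gamma$, identify $A$ and $B$ with the square matrices $AV$ and $U^\top B$, so that $BA=\Sigma$. The tangential field is homogeneous of degree one in the factors and of degree two in the $G_i$. We may thus normalize $\|\Sigma\|=\|C_A\|=1$.

Write an SVD $A=\sum_j\sqrt{s_j}\,u_jv_j^\top$. We claim that in $B$-rounds

$$\mathbb E(u_j^\top\Omega_iu_l)^2\asymp\theta^2s_js_l\qquad(j\ne l).\tag{14}$$

Put $\Theta_i=B\Omega_iB^\top$ and $\mathcal B=BB^\top$. By (11),

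$$\mathcal B\Theta_i+\Theta_i\mathcal B=\lambda(\mathcal BX_i\Sigma-\Sigma X_i^\top\mathcal B).$$

Work in an eigenbasis of $\mathcal B$, with eigenvalues $\beta_j$. For every skew $J$, we get $\langle\Theta_i,J\rangle=\lambda\langle X_i\Sigma,J'\rangle$, where $J'_{jl}=2\beta_jJ_{jl}/(\beta_j+\beta_l)$. Pairing the entries $jl$ and $lj$ shows that $\|J\|_F\le\|J'\|_F\le\sqrt2\|J\|_F$. Assumption 4.4 now gives $\mathbb E\langle\Theta_i,J\rangle^2\asymp\theta^2\|J\|_F^2$.

Finally, $\Omega_i=A\Sigma^{-1}\Theta_i\Sigma^{-1}A^\top$. Taking $J=\frac12\Sigma^{-1}(v_jv_l^\top-v_lv_j^\top)\Sigma^{-1}$ proves (14).

**Step 3: The field on $\mathcal K$.** On $\Gamma$ we have $\mathbb E\|\nabla F_i\|_F^2=\operatorname{tr}(AC_AA^\top)+\operatorname{tr}(B^\top C_BB)$. Thus $w$ has the same tangential part as

$$w_A=\tfrac\kappa2AC_A+\tfrac12\mathbb E[\Omega_i^2]A+\mathbb E[\Omega_iB^\top X_i],\qquad w_B=\tfrac\kappa2C_BB+\tfrac12B\,\mathbb E[\Omega_i^2]-\mathbb E[X_iA^\top\Omega_i].$$

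On $\mathcal K$, we have $\|A\|\le\theta^{-5/8}$ and $\|A^{-1}\|,\|B\|\le\theta^{3/8}$. In root mean square, $X_i=O(1)$ and $\lambda X_i=O(\theta)$. In the same sense, $\Omega_i$ is $O(\theta^{3/2})$ in $A$-rounds by (11), and $O(\theta^{-1/4})$ in $B$-rounds by (14). Hence

$$w_A=O(\theta^{-9/8}),\qquad w_B=O(\theta^{-7/8}),\qquad\mathbb E[\Omega_iB^\top X_i]=O(\theta^{1/8}).$$

The tangential part $(YA,-BY)$ minimizes $\|YA-w_A\|_F^2+\|BY+w_B\|_F^2$. Comparison with $Y=w_AA^{-1}$ gives $BY+w_B=O(\theta^{-7/8})$. The normal equation then gives

$$YA-w_A=-B^\top(BY+w_B)A^{-\top}=O(\theta^{-1/8}).$$

Let $\Lambda=\mathbb E\,\Omega_i^\top\Omega_i$, computed in the $B$-round. Adding the two rounds,

$$\dot A=\kappa AC_A-\tfrac12\Lambda A+\mathcal E,\qquad\|\mathcal E\|\,\|A^{-1}\|=O(\theta^{1/4}).\tag{15}$$

**Step 4: Part (a).** Here $r\ge3$. Put $x_j=\log(\theta s_j)$ and $\phi=\frac12\|\log(\theta AA^\top)\|_F^2=\frac12\|x\|^2$. By (14) and (15),

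$$\dot\phi=\sum_jx_j\Big(p_j-\sum_{l\ne j}k_{jl}e^{x_j+x_l}\Big)+O(\theta^{1/4}\|x\|),\qquad p_j=2\kappa\,v_j^\top C_Av_j,\qquad k_{jl}=k_{lj}\asymp1.$$

The hypotheses give $p_j\ge1/\chi$ and $\sum_lp_l-2p_j\ge1/\chi$. Subtract $(r-1)\gamma$ from each $p_j$, where $\gamma=1/(r^2\chi)$. The resulting vector is positive, and no coordinate exceeds half its sum.

Such a vector is a nonnegative combination of the vectors $e_j+e_l$, $j\ne l$, because these are the vertices of $\{y\in[0,1]^r:\sum_jy_j=2\}$. Thus $p_j=\sum_{l\ne j}\gamma_{jl}$ with symmetric weights $\gamma\le\gamma_{jl}\le2$.

Set $y_{jl}=x_j+x_l$. The main term of $\dot\phi$ becomes

$$\sum_{j<l}y_{jl}\big(\gamma_{jl}-k_{jl}e^{y_{jl}}\big)\le O(1)-\gamma\sum_{j<l}|y_{jl}|.$$

For negative $y_{jl}$ this uses boundedness of $|y|e^y$. For positive $y_{jl}$ the exponential dominates. Since $2x_j=y_{jl}+y_{jm}-y_{lm}$ for distinct $j,l,m$, the last sum is at least $2\|x\|_\infty$.

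For small $\theta_0$, there is therefore $\phi_*=\phi_*(r,\chi)$ such that $\dot\phi\le-1$ on $\mathcal K\cap\{\phi\ge\phi_*\}$. Decrease $\theta_0$ until $\{\phi\le\phi_*+2\}\subset\mathcal K$. By (13), up to the first exit of $\pi Z^t$ from $\mathcal K$,

$$\phi(\pi Z^t)\le\max\{\phi(\pi Z^0),\phi_*\}+O(\zeta_0^2+h^2).$$

For a small enough neighborhood $\mathcal U$ and small $h$, no exit occurs. Hence (12) holds for all $t$, which proves the bound on $W^t$. Equation (13) also gives $\phi(\pi Z^t)\le\phi_*+1$ eventually, which proves the eigenvalue claim.

**Step 5: Part (b).** Let $v$ be a top unit eigenvector of $C_A$. Put $u=Av/\|Av\|$ and $\phi=\log\|Av\|^2-\log|\det A|$. Every skew matrix satisfies $\|\Omega u\|^2\le\frac12\|\Omega\|_F^2$, so $u^\top\Lambda u\le\frac12\operatorname{tr}\Lambda$. By (15), on $\mathcal K$,

$$\dot\phi=\kappa(2-r_{\rm eff})+\tfrac12\operatorname{tr}\Lambda-u^\top\Lambda u+O(\theta^{1/4})\ge\frac1{4\chi}.$$

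By continuity, $\dot\phi\ge1/(8\chi)$ on a compact neighborhood of $\mathcal K$ in $\Gamma$. Since $\phi$ is bounded there, (13) forces an exit within $O(h^{-2})$ rounds. ∎

### A.3 Proof of Corollary 5.1

**Step 1: The instance.** By the Schur–Horn theorem, there is a rank-$r$ orthogonal projector $M=VV^\top$ with all diagonal entries equal to $r/d$. Let $H$ be diagonal with distinct entries in $[10,11]$, and set

$$C=(H-M)/\kappa,\qquad C_A=V^\top CV,\qquad V'=C^{1/2}VC_A^{-1/2}.$$

The columns of $V'$ are orthonormal. Let $V_\perp$ have $r$ orthonormal columns orthogonal to $V$, and fix $\varepsilon\in(0,1]$. For each of the $r^2$ matrices $J=\varepsilon e_je_l^\top$, choose an orthogonal matrix $O_J$ sending $V'$ to $VJ+V_\perp(I-J^\top J)^{1/2}$. The client targets are $M\pm O_JC^{1/2}$.

Assumption 4.1 holds with these $M$, $C$ and $H$, and $\alpha_0$ can be chosen independently of $\varepsilon$. Assumption 4.3 holds at $W_*=M$, where $X_i=\mp JC_A^{1/2}$. Hence

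$$\mathbb E\langle X_i,Y\rangle^2=\varepsilon^2r^{-2}\|YC_A^{1/2}\|_F^2,\qquad\theta=\lambda\varepsilon/r.$$

The spectrum of $\kappa C_A$ lies in $[9,10]$, and $\kappa\|C_B\|\le11$. So Assumption 4.4 holds with $\chi=2$, and $r_{\rm eff}\ge2.8$. Put $\alpha=1/\theta$, and take $\varepsilon$ small enough that $\theta\le\theta_0$ and $\alpha\ge\alpha_0$.

Theorem 4.2 now applies to the first three methods. Every possible $\Pi_\infty$ is a coordinate projector, so $\|M-M\Pi_\infty\|_F^2=(1-r/d)\|M\|_F^2$. This proves the first three rows of the table.

**Step 2: Gradient flow.** Assume that $A^0V$ is invertible, which holds almost surely. The gradient flow $Z(s)$ of $F$ conserves $D=\alpha I$. It therefore has the known Riccati form (cf. Fukumizu, 1998; Tarmoun et al., 2021)

$$\frac{dZ}{ds}=\mathcal HZ-\tfrac12ZZ^\top Z,\qquad\mathcal H=\begin{pmatrix}\frac\alpha2I&M\\M&-\frac\alpha2I\end{pmatrix}.$$

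Thus $Z(s)=e^{s\mathcal H}Z^0Y(s)$, where $Y(0)=I$ and $dY/ds=-\frac12YZ^\top Z$. In particular, $Y(s)$ is invertible. With $\omega=\sqrt{1+\alpha^2/4}$,

$$B(s)=\frac{\sinh\omega s}{\omega}MA^{0\top}Y(s),\qquad A(s)^\top=\Big[\Big(\cosh\omega s+\frac{\alpha\sinh\omega s}{2\omega}\Big)M+e^{\alpha s/2}(I-M)\Big]A^{0\top}Y(s).$$

On bounded time intervals, all singular values of $B(s)$ are therefore comparable to $s$.

The flow is bounded, because $F$ decreases and $\|W\|_F^2\ge\alpha\|B\|_F^2$. By Łojasiewicz's theorem, a bounded analytic gradient flow converges to a critical point. The limit has $AA^\top\succeq\alpha I$. Since $\omega>\alpha/2$, the row space of its $A$ is the range of $M$. The equation $(W-M)A^\top=0$ then gives $W=M$.

At the limit, $S=AA^\top$ satisfies $S-S^{-1}=\alpha I$, so $\theta S=(1+O(\theta^2))I$. Decreasing $\varepsilon$ if necessary, Theorem 4.5(a) supplies an open neighborhood $\mathcal U$ of the limit. Fix $s_*$ with $Z(s_*)\in\mathcal U$.

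**Step 3: Reaching $\mathcal U$.** Consider rounds $t\le s_*/h$. Assume inductively that the singular values of $A^t$ and $B^t$ are within a factor two of those of $A(ht)$ and $B(ht)$. Constants below are independent of $h$ and $t_0$.

Before round $t_0$, we have $Z^+=Z-h\nabla F+O(h^2)$. Afterwards, $B_i^\top B=B^\top B+O(h^2t)$, while the eigenvalues of $B^\top B$ are comparable to $(ht)^2$. Lemma A.1 gives $R_i=\exp O(1/t)$ in $B$-rounds. The same holds in $A$-rounds, since $h=O(1/t)$. After removing a common rotation, $\mathbb ER_i=I+O(t^{-2})$. Therefore

$$Z^+=Z\,\mathbb ER_i+\mathbb E(Z_i-Z)R_i=Z-h\nabla F(Z)+O(t^{-2}),$$

and the error in the $B$-block is $O(h/t)$.

For $h\le1/t_0$, Gronwall's inequality gives $\|Z^t-Z(ht)\|=O(1/t_0)$. Summing the $B$-recursion then gives $\|B^t-B(ht)\|=O(ht/t_0)$. For large $t_0$ and small $h$, these estimates close the induction and place $Z^{\lfloor s_*/h\rfloor}$ in $\mathcal U$. Theorem 4.5(a), whose proof allows either starting parity, gives the last row of the table.

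Finally, FedIT satisfies $Z^+=Z-h\nabla F+O(h^2)$ on bounded sets. As $\eta\to0$, it therefore converges to the gradient flow on every bounded time interval. Since $B(s)A(s)\to M$, we obtain $\inf_t\mathcal L^t\to0$. ∎
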